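\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\newsec}[1]{\vspace{0.2cm}\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Viab}{\mathcal{V}}
\newcommand{\dq}{\dot q}
\newcommand{\Dup}{\overline{D}}
\newcommand{\Dlo}{\underline{D}}
\newcommand{\Kup}{\overline{K}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\udes}{u_{\rm des}}
\newcommand{\Kv}{K_{\rm vel}}
\allowdisplaybreaks

\begin{document}

\title{The Largest Safe Set of an Input-Limited Robotic System\\
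under Pointwise Inertia Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy-based control barrier functions keep a fully actuated robot safe
without using its Coriolis matrix, provided that its torques are unlimited.
We determine how much can be guaranteed from such information when the inputs
are limited. The robot may be fully actuated or underactuated. It has at least
two degrees of freedom, a constant actuation matrix, a compact convex input
set containing zero, and a known potential with bounded gradient. Its inertia
may be any smooth matrix function between two strictly ordered, arbitrarily
close pointwise bounds. We prove that, from a moving state, every such robot
can avoid a given open obstacle if and only if the worst-case kinetic energy
is at most a function of the configuration that we call the braking energy.
Below this threshold, by any prescribed margin, one locally Lipschitz safety
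filter protects all of the robots and respects the input limits. Above it, one
of the robots collides under every input, even if the controller knows its
model exactly. The result extends to velocity commands and, with a
discontinuous filter, to matched disturbances that the inputs can cancel.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} filters for robots are usually designed from an
incomplete model and executed by motors that saturate. The gravity vector and
a bound on the inertia matrix are comparatively easy to obtain. The Coriolis
matrix, which is formed from derivatives of the inertia, is harder to obtain.
It is therefore natural to ask from which states a collision can be ruled out
using only the first kind of information and the available torque.

Control barrier functions (CBFs) \cite{ames} are a standard tool for such
guarantees. Building on \cite{kolathaya}, Singletary, Kolathaya and Ames
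\cite[Theorem~2]{ska} showed that a configuration constraint $h(q)\ge0$ gives
rise to the CBF
\begin{equation}\label{eq:old}
h_D(q,\dq)=\alpha_e h(q)-\tfrac12\dq^TD(q)\dq,\qquad \alpha_e>0,
\end{equation}
whose derivative contains no Coriolis term. Their theorem assumes full
actuation and unlimited inputs, and it gives a sufficient condition for
safety. Barriers of this form have since been combined with passivity
\cite{cortezpassive} and carried over to Lie groups \cite{letti}. Other designs
reduce model dependence by assuming a sufficiently fast velocity loop
\cite{molnar}, or by using funnel feedback with no prescribed input bound
\cite{lanza}. Input limits are treated in \cite{cortezdesign,beaver,vboc} and
underactuation in \cite[Theorem~4]{ska} and \cite{cohen,desa1,desa2}, using
the full dynamics or bounds on its velocity-dependent terms. To our knowledge,
the largest set that can be made safe without such information has not been
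identified for general robots and obstacles.

This paper identifies that set. Let the robot have $k\ge2$ degrees of freedom,
a constant actuation matrix $B$, a compact convex input set $U\ni0$ and a
bounded gravity vector $G=\nabla V$. Suppose that its inertia is only known to
be smooth and to satisfy $\Dlo(q)\preceq D(q)\preceq\Dup(q)$, where
$\Dlo\prec\Dup$. We define a \emph{braking energy} $W(q)$ from $V$, $B$, $U$
and the obstacle. Theorem~\ref{thm:main} shows that a state with $\dq\neq0$
can be kept safe for each such $D$ exactly when
\begin{equation}\label{eq:criterion}
\tfrac12\dq^T\Dup(q)\dq\le W(q).
\end{equation}
This strengthens \cite[Theorem~2]{ska} in three ways. First, it enforces input
limits and allows underactuation and nonsmooth obstacles. Second, the
threshold is attained, up to any margin, by a locally Lipschitz filter that is
the same for all $D$. Third, the threshold is optimal among all controllers,
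including adaptive and predictive ones. In particular, $\alpha_eh\le W$
whenever \eqref{eq:old} is a CBF under the input limits.

The sufficiency of \eqref{eq:criterion} is proved with classical ideas:
potential shaping \cite{takegaki}, obstacle avoidance through total energy
\cite{rimon}, and maximal subsolutions of Hamilton--Jacobi equations
\cite{lions}. The main new step is necessity. We construct a uniformly small
change of the inertia that carries the robot along a prescribed curve against
every admissible input. This perturbation has large derivatives, and it need
not come from a rigid-link arm of given geometry. Optimality therefore refers
to the information described above. A known parametrization of $D$, or a bound
on its derivatives, may allow a larger set.

Section~\ref{sec:background} states the assumptions and recalls CBFs and
viability. Section~\ref{sec:braking} introduces the braking energy and
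compares it with \eqref{eq:old}. Section~\ref{sec:main} proves the main result
and extends it to disturbances and velocity commands.
Section~\ref{sec:under} works out its consequences for underactuated systems.

\section{Background}\label{sec:background}

We study robotic systems with configuration $q\in\R^k$ and dynamics
\begin{equation}\label{eq:robot}
D(q)\ddot q+C(q,\dq)\dq+G(q)=Bu,\qquad u\in U,
\end{equation}
where $C$ is formed from the Christoffel symbols of $D$. Thus
\eqref{eq:robot} is the Euler--Lagrange equation of the kinetic energy
$K_D=\frac12\dq^TD(q)\dq$ with generalized force $Bu-G$, and
\begin{equation}\label{eq:power}
\dot K_D=\dq^T(Bu-G(q)).
\end{equation}
A function $h:\R^k\to\R$ defines the obstacle $\Obs=\{q:h(q)<0\}$ and the safe
set $\Safe=\{(q,\dq):h(q)\ge0\}$. Smooth means $C^\infty$, and
$r^+=\max\{r,0\}$. The following is assumed throughout.

\begin{assumption}\label{as}
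\begin{enumerate}
\item[(a)] $k\ge2$, the function $h$ is continuous, and $\Obs\neq\emptyset$.
\item[(b)] $B\in\R^{k\times m}$ is constant and has rank $m\le k$. The set
$U\subset\R^m$ is compact and convex, and $0\in U$.
\item[(c)] $G=\nabla V$, where $V$ is smooth and $\|G\|\le g$ for some $g>0$.
\item[(d)] $\Dlo$ and $\Dup$ are smooth symmetric matrix functions with
$\mu I\preceq\Dlo(q)\prec\Dup(q)$ for all $q$ and some $\mu>0$.
\end{enumerate}
\end{assumption}

Let $\M$ be the set of all smooth symmetric $D$ with
$\Dlo\preceq D\preceq\Dup$ everywhere, and write $\Kup=K_{\Dup}$. For
$D\in\M$, equation \eqref{eq:power} bounds $\dot K_D$ by a multiple of
$\sqrt{K_D}$. Hence solutions with inputs in $U$ exist for all $t\ge0$.

\begin{definition}[\cite{ames,ska}]
A continuously differentiable function $H(q,\dq)$ is a \emph{control barrier
function} on $\{H\ge0\}$ if its gradient does not vanish on $\{H=0\}$ and, for
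some extended class $\mathcal K$ function $\alpha$,
\begin{equation}\label{eq:cbf}
\max_{u\in U}\dot H(q,\dq,u)\ge-\alpha(H(q,\dq))
\qquad\text{whenever } H(q,\dq)\ge0 .
\end{equation}
\end{definition}

\newsec{Viability.} To compare a barrier with all other methods, we use the
following sets.

\begin{definition}
The \emph{viability kernel} $\Viab_D$ is the set of initial states from which
some measurable input $u:[0,\infty)\to U$ keeps the solution of
\eqref{eq:robot} in $\Safe$ for all time. The \emph{largest safe set} of the
class $\M$ is
\[
\Viab=\bigcap_{D\in\M}\Viab_D .
\]
\end{definition}

The input in this definition may depend on $D$. Therefore no controller of any
kind can guarantee safety over $\M$ from a state outside $\Viab$.

Each $\Viab_D$ is closed, and so is $\Viab$. This is standard \cite{aubin}.
Given a convergent sequence of viable states, a subsequence of their safe
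inputs converges weakly-$*$ to an input with values in $U$. Since
\eqref{eq:robot} is affine in $u$, the solutions converge locally uniformly,
and their limit stays in the closed set $\Safe$.

\section{The Braking Energy}\label{sec:braking}

The constructions in this section take place in the configuration space and do
not involve the inertia. At velocity $v$, the actuators can remove energy at
most at the rate
\[
\sigma(v)=\max_{u\in U}\,(-v^TBu).
\]
The function $\sigma$ is convex and positively homogeneous, and
$0\le\sigma(v)\le b\|v\|$ with $b=\max_{u\in U}\|Bu\|$. By convex separation,
\begin{equation}\label{eq:sep}
f\in BU\quad\Longleftrightarrow\quad -v^Tf\le\sigma(v)\ \text{ for all }v\in\R^k.
\end{equation}
We write $L=g+b$.

\begin{definition}\label{def:W}
For a piecewise smooth path $\gamma:[0,\ell]\to\R^k$, let
\[
A_\gamma(s)=V(\gamma(s))-V(\gamma(0))+\int_0^s\sigma(\gamma'(r))\,dr,
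\qquad \cost(\gamma)=\max_{0\le s\le\ell}A_\gamma(s).
\]
The \textbf{braking energy} at $q$ is
\[
W(q)=\inf\{\cost(\gamma):\ \gamma\text{ is a polygonal path from $q$ to a point of }\Obs\}.
\]
\end{definition}

Here $A_\gamma(s)$ is the most kinetic energy that gravity and the actuators
can remove along $\gamma$ up to the point $\gamma(s)$. A robot confined to
$\gamma$ cannot be stopped if it starts with more energy than $\cost(\gamma)$.
The cost is unchanged by increasing reparametrizations.

\newsec{Potential shaping.} The next lemma shows that $W$ is the largest
barrier whose force the actuators can supply in addition to gravity. It is a
variant of the maximal subsolution property of distance functions
\cite{lions}.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(i)] $W$ is nonnegative and $L$-Lipschitz, and it vanishes on $\Obs$.
\item[(ii)] $G+\nabla W\in BU$ almost everywhere on $\{W>0\}$.
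\item[(iii)] If $w:\R^k\to\R$ is locally Lipschitz, $w\le0$ on $\Obs$, and
$G+\nabla w\in BU$ almost everywhere on $\{w>0\}$, then $w\le W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $A_\gamma(0)=0$ we have $W\ge0$, and constant paths give $W=0$ on
$\Obs$. Along the segment from $q$ to $q'$ we have $|A_\gamma|\le L\|q'-q\|$.
Following this segment by a path from $q'$ to $\Obs$ gives
\begin{equation}\label{eq:dp}
W(q)\le\max\bigl\{L\|q'-q\|,\ V(q')-V(q)+\sigma(q'-q)+W(q')\bigr\}.
\end{equation}
Both entries are at most $W(q')+L\|q'-q\|$, which proves (i).

Let $P=V+W$. By Rademacher's theorem, $P$ is differentiable at almost every
$q$. Take such a point with $W(q)>0$, and set $q'=q+tv$. For small $t>0$ the
first entry in \eqref{eq:dp} is less than $W(q)$, so
$P(q)\le P(q+tv)+t\sigma(v)$. Hence
\begin{equation}\label{eq:sub}
-v^T\nabla P(q)\le\sigma(v)\qquad\text{for all }v,
\end{equation}
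and (ii) follows from \eqref{eq:sep}.

For (iii), we may assume $w(q)>0$. Let $\gamma$ be a polygonal path from $q$
to $\Obs$, and let $s_1$ be the first zero of $w\circ\gamma$. For $s<s_1$, the
set $\gamma([0,s])$ is a compact subset of the open set $\{w>0\}$. Since $BU$
is closed and convex, all sufficiently fine mollifications of $V+w$ have
gradient in $BU$ on $\gamma([0,s])$. Integrating \eqref{eq:sep} along $\gamma$
and passing to the limit in the mollification gives
$w(q)-w(\gamma(s))\le A_\gamma(s)$. Letting $s\to s_1$ yields
$w(q)\le\cost(\gamma)$.
\end{proof}

We can now compare $W$ with the barrier of \cite{ska}. We also obtain a
formula of Hopf--Lax type for robots that can hold every configuration against
gravity.

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(i)] Let $h$ be continuously differentiable and $D\in\M$. The function
$h_D$ in \eqref{eq:old} satisfies \eqref{eq:cbf} if and only if
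$G+\alpha_e\nabla h\in BU$ on $\{h>0\}$. In that case $\alpha_eh\le W$.
\item[(ii)] If $G(q)\in BU$ for all $q$, then
\begin{equation}\label{eq:hopf}
W(q)=\inf_{q'\in\Obs}\bigl\{V(q')-V(q)+\sigma(q'-q)\bigr\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:power},
$\max_{u\in U}\dot h_D=\dq^T(G+\alpha_e\nabla h)+\sigma(\dq)$. If $h(q)>0$,
the velocities with $h_D(q,\dq)=0$ point in every direction. So \eqref{eq:cbf}
and \eqref{eq:sep} give the inclusion. Conversely, the inclusion provides an
input with $\dot h_D=0$ wherever $h>0$, and at the remaining points of
$\{h_D\ge0\}$ we have $\dq=0$. Lemma~\ref{lem:W}(iii) gives $\alpha_eh\le W$.

In (ii), we have $v^TG+\sigma(v)\ge0$ by \eqref{eq:sep}. Thus $A_\gamma$ is
nondecreasing and $\cost(\gamma)=A_\gamma(\ell)$. Since $\sigma$ is sublinear,
the segment minimizes $\int\sigma(\gamma')$ among paths with given endpoints.
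\end{proof}

\begin{example}[\textbf{Manipulator with torque limits}]
Let $B=I$ and $U=\{u:|u_i|\le\bar u_i\text{ for all }i\}$, and suppose
$|G_i|\le\bar u_i$ everywhere. Then
\[
W(q)=\inf_{q'\in\Obs}\Bigl\{V(q')-V(q)+\sum_{i=1}^k\bar u_i|q_i'-q_i|\Bigr\}.
\]
As all $\bar u_i\to\infty$, this tends to infinity at every $q$ outside the
closure of $\Obs$. This corresponds to the limit $\alpha_e\to\infty$ in
\cite{ska}.

For a comparison at finite torque, let $B=I$, $V=0$,
$U=\{\|u\|\le\bar u\}$ and $h=\|q\|^2-d^2$ with $d>0$. Then
$W=\bar u(\|q\|-d)^+$, whereas $h_D$ violates \eqref{eq:cbf} for every
$\alpha_e>0$. Even if \eqref{eq:cbf} is required only for $\|q\|\le r$, where
$r>d$, it forces $\alpha_e\le\bar u/(2r)$. Close to the obstacle,
\eqref{eq:old} then allows at most about the fraction $d/r$ of the energy $W$.
\end{example}

\newsec{Smooth barriers and smooth paths.} The two halves of the main theorem
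each need an approximation lemma.

\begin{lemma}\label{lem:smooth}
For every $\eta>0$ there are smooth maps $w:\R^k\to\R$ and $u_b:\R^k\to U$
such that $0$ is a regular value of $w$ and
\begin{equation}\label{eq:smooth}
W-\eta\le w\le W-\eta/2\ \text{ on }\R^k,\qquad
Bu_b=G+\nabla w\ \text{ on }\{W>\eta/4\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $P=V+W$ is $(g+L)$-Lipschitz. Set $u_0=(B^TB)^{-1}B^T\nabla P$ on
$\{W>0\}$ and $u_0=0$ elsewhere. By Lemma~\ref{lem:W}(ii), $u_0\in U$ almost
everywhere, and $Bu_0=\nabla P$ almost everywhere on $\{W>0\}$. Let $\varphi$
be a smooth probability density supported in the ball of radius
$\delta=\eta/(8(g+L))$ about the origin, so that $|P*\varphi-P|\le\eta/8$. By
Sard's theorem, $P*\varphi-V$ has a regular value $c\in(5\eta/8,7\eta/8)$.
Define
\[
w=P*\varphi-V-c,\qquad u_b=u_0*\varphi .
\]
The bounds on $w$ follow, and $u_b\in U$ by convexity. If $W(q)>\eta/4$, then
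$W>0$ on the $\delta$-ball about $q$. Hence
$Bu_b(q)=(\nabla P*\varphi)(q)=G(q)+\nabla w(q)$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $v_0\neq0$ and $E>W(q_0)$. There is a smooth injective path $\gamma$ from
$q_0$ to a point of $\Obs$, with nowhere vanishing derivative, such that
$\gamma'(0)$ is a positive multiple of $v_0$ and $\cost(\gamma)<E$.
\end{lemma}

\begin{proof}
Let $q_1=q_0+tv_0$, with $t>0$ so small that $W(q_0)+2Lt\|v_0\|<E$. Follow the
segment from $q_0$ to $q_1$ by a nearly optimal path from $q_1$. By
Lemma~\ref{lem:W}(i), this gives a polygonal path with vertices
$q_0,q_1,\dots,q_n$, where $q_n\in\Obs$, and with cost less than $E$.

The cost is continuous in the vertices, and $\Obs$ is open. Given
$q_j\neq q_0$, the points $q_{j+1}$ for which $[q_j,q_{j+1}]$ contains $q_0$
form a ray, which is nowhere dense because $k\ge2$. After perturbing
$q_2,\dots,q_n$ in turn, we may therefore assume that the path visits $q_0$
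only once.

Subdivide the segments so that any two either coincide or share at most an
endpoint. The path is now a walk in a finite graph. As long as some vertex is
repeated, delete the closed walk between two of its occurrences. Since
$\sigma\ge0$ and $V$ has no net change around a closed walk, this does not
increase $A_\gamma$ at any remaining point. The first edge survives, because
$q_0$ is not repeated. We obtain an injective polygonal path with cost less
than $E$.

By injectivity, no corner of this path is a reversal. Each corner can thus be
rounded inside a ball of radius $r$ by a smooth injective arc of length
$O(r)$. For small $r$ the whole path stays injective, its ends are unchanged,
and its cost changes by $O(r)$.
\end{proof}

\section{From Braking Energy to the Largest Safe Set}\label{sec:main}

We now return to the dynamics. A robot with more energy than $W$ cannot be
stopped on the path of Lemma~\ref{lem:curve}, but it might steer away from
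that path. We first show that a small change of the inertia can prevent this.

\newsec{Guiding by the inertia.} The idea is to surround the path with a thin
channel that bends trajectories back toward its axis, as in a graded-index
optical fiber. This resembles the realization of constraints by stiff
potentials \cite{rubin,froese}. Here, however, the controller may excite the
transverse oscillation at resonance, however high its frequency. We counter
this by widening the channel exponentially along the path. The classical
adiabatic invariant suggests that the falling frequency should act as damping,
and the proof establishes this directly with a Lyapunov function. In the next
lemma only, $G$ may be any bounded smooth vector field.

\begin{lemma}\label{lem:guide}
Let $D_0\succeq\mu I$ be a smooth inertia matrix, and let
$\gamma:[0,\ell]\to\R^k$ be smooth and injective with
$\gamma'^TD_0(\gamma)\gamma'=1$. Set
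\[
a(s)=\gamma'(s)^TG(\gamma(s))+\sigma(\gamma'(s)),\qquad A(s)=\int_0^sa(r)\,dr,
\]
and let $E>\max A$ and $p_*=(E-\max A)^{1/2}$. For every
$\varepsilon\in(0,\mu)$ there is a smooth inertia matrix $D$ such that:
\begin{enumerate}
\item[(i)] $\|D-D_0\|\le\varepsilon$ everywhere, and $D=D_0$ outside the
$\varepsilon$-neighborhood of $\gamma([0,\ell])$;
\item[(ii)] for every measurable input with values in $U$, the solution of
\eqref{eq:robot} with $q(0)=\gamma(0)$ and $\dq(0)=\sqrt{2E}\,\gamma'(0)$
comes within distance $\varepsilon$ of $\gamma(\ell)$ by time $\ell/p_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Extend $\gamma$ slightly beyond both ends, keeping
unit speed. Choose a smooth $R(s)\in\R^{k\times(k-1)}$ whose columns complete
$\gamma'(s)$ to a $D_0(\gamma(s))$-orthonormal basis. For small $\rho>0$, the
map
\[
\Phi(s,y)=\gamma(s)+R(s)y
\]
is a diffeomorphism from a neighborhood of
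$\mathcal T=[-\rho,\ell+\rho]\times\{\|y\|\le\rho\}$ onto its image. Fix such a
$\rho$ for which $\Phi(\mathcal T)$ lies in the $\varepsilon$-neighborhood of
$\gamma([0,\ell])$. In the coordinates $(s,y)$, the inertia $D_0$ becomes a
matrix $\widehat D_0=I+O(\|y\|)$. The generalized force has components
\[
f_s=(\gamma'+R'y)^T(Bu-G(\Phi)),\qquad f_y=R^T(Bu-G(\Phi)).
\]
There are constants $F,c_1>0$ such that, on $\mathcal T$ and for all $u\in U$,
\begin{equation}\label{eq:force}
|f_s|\le F,\qquad \|f_y\|\le F,\qquad f_s\ge-a(s)-c_1\|y\|.
\end{equation}

\emph{Step 2: the inertia.} For a large parameter $\lambda\ge4$, define
\[
\Omega(s)=\lambda e^{\lambda(\ell+\rho-s)},\qquad
\widehat D_\lambda=\begin{bmatrix}(1+\Omega^2\|y\|^2)^{-1}&0\\0&I\end{bmatrix}.
\]
Note that $\Omega'=-\lambda\Omega$, and $\Omega\ge\lambda$ on $\mathcal T$. Let
$\chi_1$ and $\chi_2$ be smooth with values in $[0,1]$, where $\chi_1=1$ near
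$[0,\ell]$ and has support in $(-\rho,\ell+\rho)$, while $\chi_2=1$ on $[0,2]$
and $\chi_2=0$ on $[3,\infty)$. Put
$\chi=\chi_1(s)\chi_2(\lambda\Omega^2\|y\|^2)$.

On the support of $\chi$ we have $\Omega^2\|y\|^2\le3/\lambda$ and
$\|y\|\le\sqrt3\lambda^{-3/2}$. For large $\lambda$ this support lies in the
interior of $\mathcal T$, and on it both $\widehat D_\lambda$ and
$\widehat D_0$ equal $I+O(1/\lambda)$. Let $D$ be the inertia given by
$\chi\widehat D_\lambda+(1-\chi)\widehat D_0$ in the coordinates $(s,y)$, and
by $D_0$ outside $\Phi(\mathcal T)$. It is smooth, and it satisfies (i) for
large $\lambda$.

\emph{Step 3: equations of motion.} Fix an input. Along the solution, define
\[
p=\frac{\dot s}{1+\Omega^2\|y\|^2},\qquad z=p\,\Omega y,\qquad \zeta=\dot y,
\qquad N=(\|z\|^2+\|\zeta\|^2)^{1/2}.
\]
Initially $s=0$, $N=0$ and $p=\sqrt{2E}>p_*$. Let $[0,t_*]$ be the maximal
interval on which the solution stays in $\Phi(\mathcal T)$ and
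\begin{equation}\label{eq:boot}
0\le s\le\ell,\qquad p\ge p_*,\qquad N\le p_*/\sqrt\lambda .
\end{equation}
On this interval $\dot s\ge p\ge p_*$, so $0<t_*\le\ell/p_*$. Moreover,
\begin{equation}\label{eq:thin}
\Omega^2\|y\|^2=\|z\|^2/p^2\le1/\lambda,\qquad \|y\|\le\lambda^{-3/2}.
\end{equation}
So the solution lies in the interior of $\mathcal T$, and $\chi=1$ near it.
The Euler--Lagrange equations of $\widehat D_\lambda$ are
\begin{equation}\label{eq:el}
\dot s=p+\|z\|^2/p,\qquad \dot p=\lambda\|z\|^2+f_s,\qquad
\dot\zeta=-p\,\Omega z+f_y .
\end{equation}
Since $\dot z=(\dot p/p-\lambda\dot s)z+p\,\Omega\zeta$, they give
\begin{equation}\label{eq:z}
\dot z=p\,\Omega\zeta-(\lambda p-f_s/p)\,z .
\end{equation}
We will show that the last two inequalities in \eqref{eq:boot} are strict on
$[0,t_*]$ once $\lambda$ exceeds a bound that does not depend on the input.

\emph{Step 4: transverse motion.} Let $\kappa=\lambda/\Omega\in(0,1]$, so that
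$\dot\kappa=\lambda\kappa\dot s$, and define
\[
Z=N^2-\kappa z^T\zeta,\qquad\text{so that}\qquad \tfrac12N^2\le Z\le\tfrac32N^2 .
\]
By \eqref{eq:el} and \eqref{eq:z}, almost everywhere,
\begin{align*}
\tfrac{d}{dt}N^2&=-2(\lambda p-f_s/p)\|z\|^2+2\zeta^Tf_y,\\
\tfrac{d}{dt}(\kappa z^T\zeta)&=\lambda p(\|\zeta\|^2-\|z\|^2)
+\frac{\kappa}{p}(\lambda\|z\|^2+f_s)\,z^T\zeta+\kappa z^Tf_y .
\end{align*}
Subtracting, and using $|z^T\zeta|\le N^2/2$ and \eqref{eq:force}, we obtain
\begin{align*}
\dot Z&=-\lambda pN^2+\frac{f_s}{p}\bigl(2\|z\|^2-\kappa z^T\zeta\bigr)
-\frac{\kappa\lambda}{p}\|z\|^2z^T\zeta+(2\zeta-\kappa z)^Tf_y\\
&\le-\lambda pN^2+\frac{5F}{2p}N^2+\frac{\lambda}{2p}N^4+3FN .
\end{align*}
If $\lambda\ge10F/p_*^2$, the second term is at most $\lambda pN^2/4$. Since
$N\le p_*/2$, the third is at most $\lambda pN^2/8$. Therefore
\[
\dot Z\le-\tfrac12\lambda p_*N^2+3FN .
\]
Let $n_0=6F/(\lambda p_*)$. Whenever $Z\ge\frac32n_0^2$ we have $N\ge n_0$, and
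hence $\dot Z\le0$. Since $Z(0)=0$, it follows that $Z\le\frac32n_0^2$ on
$[0,t_*]$. Thus
\[
N\le\sqrt3\,n_0\le\frac{11F}{\lambda p_*},
\]
which is less than $p_*/\sqrt\lambda$ for large $\lambda$.

\emph{Step 5: longitudinal motion.} Let $c_2=c_1+\max|a|$. By
\eqref{eq:force}, \eqref{eq:thin} and \eqref{eq:el},
\[
\frac{d}{dt}\Bigl(\frac{p^2}{2}+A(s)\Bigr)
\ge pf_s+a(s)\,p\,(1+\Omega^2\|y\|^2)
\ge-\frac{c_2}{\lambda}\,p\ge-\frac{c_2}{\lambda}\,\dot s .
\]
Integration gives
\[
\tfrac12p^2\ge E-A(s)-c_2\ell/\lambda\ge p_*^2-c_2\ell/\lambda ,
\]
so $p>p_*$ for large $\lambda$.

By Steps 4 and 5 and the maximality of $t_*$, we must have $s(t_*)=\ell$. Then
\eqref{eq:thin} gives
$\|q(t_*)-\gamma(\ell)\|\le\|R(\ell)\|\lambda^{-3/2}$, which is less than
$\varepsilon$ for large $\lambda$. None of the conditions on $\lambda$ involves
the input, so one $D$ works for all inputs.
\end{proof}

\newsec{The safety filter.} Fix $\eta>0$, and take $w$ and $u_b$ from
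Lemma~\ref{lem:smooth}. Let $\udes(q,\dq,t)$ be a locally Lipschitz desired
input with values in $U$. Choose a locally Lipschitz extended class
$\mathcal K$ function $\alpha:\R\to\R$ and a number $\nu>0$. Define
\[
\overline H=w(q)-\Kup(q,\dq),\qquad \Psi=\dq^TB\,(\udes-u_b(q)),
\]
and
\begin{equation}\label{eq:filter}
u^*=u_b+\beta\,(\udes-u_b),\qquad
\beta=\min\Bigl\{1,\ \frac{\alpha(\overline H^{\,+})}{\max\{\Psi,\nu\}}\Bigr\}.
\end{equation}
Blending a desired input with a potential-shaping input follows
\cite{cortezpassive}. The filter uses $\Dup$, but neither $D$ nor $C$. It
returns $\udes$ whenever $\alpha(\overline H)\ge\max\{\Psi,\nu\}$.

\newsec{Main result.} The filter and the guiding lemma meet at the same
threshold.

\begin{theorem}\label{thm:main}
Consider the robotic system \eqref{eq:robot} under Assumption~\ref{as}.
\begin{enumerate}
\item[(i)] For every $\eta>0$, the controller \eqref{eq:filter} is locally
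Lipschitz and takes values in $U$. For every $D\in\M$, the function
$H_D=w-K_D$ is a CBF on $\{H_D\ge0\}$, and \eqref{eq:filter} renders this set
forward invariant. Moreover,
\begin{equation}\label{eq:incl}
\{\Kup\le W-\eta\}\subset\{H_D\ge0\}\subset\Safe .
\end{equation}
\item[(ii)] If $\Kup(q_0,\dq_0)>W(q_0)$, there are $D\in\M$ and $T<\infty$
such that, for every measurable input with values in $U$, the solution
starting at $(q_0,\dq_0)$ enters the obstacle by time $T$.
\item[(iii)] The largest safe set satisfies
$\mathrm{Int}(\Viab)=\{\Kup<W\}$. A state with $\dq\neq0$ belongs to $\Viab$
if and only if $\Kup(q,\dq)\le W(q)$.
\end{enumerate}
\end{theorem}

The threshold does not depend on $\Dlo$, so it is the same however narrow the
uncertainty interval is. Also, the filter in (i) does not know $D$, while the
inputs in (ii) may depend on it. Identifying the model online therefore cannot
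raise the worst-case threshold.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The denominator in \eqref{eq:filter} is at least $\nu$, so $u^*$ is locally
Lipschitz. Since $0\le\beta\le1$ and $U$ is convex, $u^*\in U$.

Fix $D\in\M$. By \eqref{eq:smooth}, $H_D\ge\overline H\ge W-\eta-\Kup$, which
gives the first inclusion in \eqref{eq:incl}. If $H_D\ge0$, then $w\ge0$ and so
$W\ge\eta/2$. Since $W=0$ on $\Obs$, the second inclusion follows.

Wherever $W>\eta/4$, equations \eqref{eq:power} and \eqref{eq:smooth} give
\begin{equation}\label{eq:Hdot}
\dot H_D=\dq^TB(u_b-u^*)=-\beta\Psi
\ge-\alpha(\overline H^{\,+})\ge-\alpha(H_D^+).
\end{equation}
This proves \eqref{eq:cbf}. At a zero of $H_D$, either $\dq\neq0$ and
$\partial H_D/\partial\dq\neq0$, or $\dq=0$, $w=0$ and $\nabla w\neq0$. So
$H_D$ is a CBF.

Suppose that a closed-loop solution starts in $\{H_D\ge0\}$ and has $H_D<0$ at
a time $t_1$. Let $t_0<t_1$ be the last earlier time with $H_D=0$. Just after
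$t_0$ we have $W>\eta/4$ and $H_D<0$. There \eqref{eq:Hdot} gives
$\dot H_D\ge0$, a contradiction.

(ii) Since $W\ge0$, we have $\dq_0\neq0$. Let $D_0=(1-r)\Dup+r\Dlo$, with
$r\in(0,1)$ so small that $E=K_{D_0}(q_0,\dq_0)>W(q_0)$. Take $\gamma$ from
Lemma~\ref{lem:curve} with $v_0=\dq_0$, and parametrize it with unit speed for
$D_0$. Then $\dq_0=\sqrt{2E}\,\gamma'(0)$. The function $A$ of
Lemma~\ref{lem:guide} equals $A_\gamma$, so $\max A=\cost(\gamma)<E$.

The inequalities $\Dlo\prec D_0\prec\Dup$ hold with a uniform margin on a
compact neighborhood of the path, and $\gamma(\ell)$ lies in the open set
$\Obs$. For small $\varepsilon$, the inertia given by Lemma~\ref{lem:guide}
therefore belongs to $\M$, and every solution enters $\Obs$ by time
$T=\ell/p_*$.

(iii) Since $\eta$ is arbitrary, (i) and (ii) give
\[
\{\Kup<W\}\subset\Viab\subset\{\Kup\le W\}.
\]
The first set is open. A state with $\Kup=W$ is not interior to $\Viab$,
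because an arbitrarily small change of $\dq$ increases $\Kup$. If such a state
has $\dq\neq0$, it is the limit of the states $(q,r\dq)\in\Viab$ as
$r\uparrow1$. It then lies in $\Viab$, since $\Viab$ is closed.
\end{proof}

\begin{remark}[Scope]
The theorem decides membership in $\Viab$ for all states except those at rest
with $W(q)=0$. Part (i) also covers an exactly known inertia, by taking
$\Dup=D$. Part (ii) needs $k\ge2$: with $k=1$ and $V=0$, a robot moving away
from a half-line obstacle is safe at any speed. Part (ii) also uses the absence
of a derivative bound in $\M$, since the channel in Lemma~\ref{lem:guide} is
exponentially thin at its start.
\end{remark}

\begin{remark}[Regularity]
The pointwise optimal filter of \cite[Theorem~2]{ska} is in general
discontinuous, which is why we use \eqref{eq:filter}. At a rest state with
$h=0$ and $\nabla h\neq0$, that filter returns $\udes$. This state is a limit
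of states with $h_D=0$ and any prescribed velocity direction $e$, at which the
constraint reads $e^T(G+\alpha_e\nabla h-Bu)\ge0$. Continuity would therefore
force $B\udes=G+\alpha_e\nabla h$ at the rest state.
\end{remark}

\newsec{Uncertain forces.} In \cite[Corollary~1]{ska}, knowledge of gravity is
replaced by a bound. The exact threshold under bounded unknown forces is
obtained by shrinking the input set. Replace $Bu$ in \eqref{eq:robot} by
$B(u+\xi)$ with $\xi\in\Xi$, where $\Xi$ is compact and convex, $0\in\Xi$ and
$-\Xi\subset U$. When $B$ is invertible, $\xi$ can represent an error in $G$.
The set
\[
U'=\{u:\ u-\Xi\subset U\}
\]
is compact and convex and contains $0$. Let $W'$ be the braking energy for
$U'$.

\begin{corollary}\label{cor:dist}
In this setting, the following hold.
\begin{enumerate}
\item[(i)] Let $u^*$ be the filter \eqref{eq:filter} built for $U'$. The
feedback
\[
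u\in u^*-\operatorname*{argmax}_{\hat\xi\in\Xi}\ \dq^TB\hat\xi
\]
takes values in $U$. For every $D\in\M$ and every measurable $\xi(t)\in\Xi$,
all closed-loop solutions starting in $\{\Kup\le W'-\eta\}$ remain in $\Safe$.
\item[(ii)] If $\Kup(q_0,\dq_0)>W'(q_0)$, there are $D\in\M$ and a smooth field
$\xi:\R^k\to\Xi$ for which every measurable input with values in $U$ leads from
$(q_0,\dq_0)$ into the obstacle. The force $B\xi(q)$ need not be a gradient.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The input lies in $U$ by the definition of $U'$. The feedback is upper
semicontinuous with nonempty compact convex values, so the closed-loop
differential inclusion has solutions \cite{filippov}. Along each of them,
$\dq^TB(u+\xi)\le\dq^TBu^*$. Hence the lower bound in \eqref{eq:Hdot} holds
almost everywhere, and the invariance argument is unchanged.

(ii) Let $\tau(v)=\sigma(v)-\max_{\xi\in\Xi}v^TB\xi$. This function is
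continuous and positively homogeneous, and $0\le\tau(v)\le b\|v\|$. Define
$W_\tau$ as in Definition~\ref{def:W}, with $\tau$ in place of $\sigma$. The
proofs of Lemma~\ref{lem:W}(i), inequality \eqref{eq:sub} and
Lemma~\ref{lem:curve} use only these properties, so they apply to $W_\tau$.

By \eqref{eq:sub} for $\tau$ and by \eqref{eq:sep}, at almost every point of
$\{W_\tau>0\}$ we have $G+\nabla W_\tau-B\xi\in BU$ for all $\xi\in\Xi$. Since
$B$ is injective, this means $G+\nabla W_\tau\in BU'$. Applying
Lemma~\ref{lem:W}(iii) to $U'$ gives $W_\tau\le W'$.

As in the proof of Theorem~\ref{thm:main}(ii), we now obtain $D_0$, $E$ and a
smooth injective unit-speed path $\gamma$ whose $\tau$-cost is less than $E$.
For any $\delta>0$ there is a smooth field $\xi:\R^k\to\Xi$ with
\[
\gamma'(s)^TB\xi(\gamma(s))\ge\max_{\hat\xi\in\Xi}\gamma'(s)^TB\hat\xi-\delta
\qquad\text{for all }s\in[0,\ell].
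\]
Indeed, a constant works near each point of the path, and these constants can
be joined by a partition of unity, using the value $0$ away from the path. For
the vector field $G-B\xi$, the function $a$ of Lemma~\ref{lem:guide} is at most
$\gamma'^TG+\tau(\gamma')+\delta$. So $\max A<E$ for small $\delta$, and that
lemma completes the proof as before.
\end{proof}

\newsec{Velocity commands.} Many robots accept only a commanded velocity
$\dq_d$. Consider the inner loop of \cite[Theorem~3]{ska} with saturation
added:
\begin{equation}\label{eq:inner}
u=\Pi_U\bigl(-\Kv(\dq-\dq_d)\bigr).
\end{equation}
Here $\Pi_U$ is the Euclidean projection onto $U$, and the known gain
$\Kv\in\R^{m\times k}$ has a right inverse $\Kv^\dagger$.

\begin{corollary}\label{cor:vel}
Let $\dq_{\rm des}(q,t)$ be locally Lipschitz, and let $u^*$ be the filter
\eqref{eq:filter} for $\udes=\Pi_U(-\Kv(\dq-\dq_{\rm des}))$. Under
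\eqref{eq:inner}, the locally Lipschitz command
\[
\dq_d^*=\dq_{\rm des}+\Kv^\dagger\bigl(u^*+\Kv(\dq-\dq_{\rm des})\bigr)
\]
keeps every robot with $D\in\M$ safe from every state with $\Kup\le W-\eta$. No
command law guarantees safety over $\M$ from a state with $\Kup>W$.
\end{corollary}

\begin{proof}
We have $-\Kv(\dq-\dq_d^*)=u^*\in U$, so \eqref{eq:inner} applies exactly
$u^*$, and Theorem~\ref{thm:main}(i) gives safety. Every command produces an
input in $U$, so Theorem~\ref{thm:main}(ii) gives the converse.
\end{proof}

\section{Underactuated Systems}\label{sec:under}

Theorem~\ref{thm:main} already allows $m<k$. Underactuation enters only through
$\sigma$, which vanishes on $\ker B^T$. In those directions, gravity is the
only brake that can be relied on.

\begin{corollary}\label{cor:under}
Suppose that a polygonal path $\gamma$ from $q$ to $\Obs$ satisfies
$B^T\gamma'=0$. Then $W(q)\le\max_sV(\gamma(s))-V(q)$, however large the
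compact set $U$ is. If, in addition, $V\le V(q)$ along $\gamma$, then $\Viab$
contains no state $(q,\dq)$ with $\dq\neq0$.
\end{corollary}

\begin{proof}
Along this path, $A_\gamma(s)=V(\gamma(s))-V(q)$. In the second case $W(q)=0$,
and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

\begin{example}[\textbf{Cart and pendulum}]
Let $q=(x,\theta)$, where $x$ is the cart position and $\theta=0$ is the
hanging position. Take $B=(1,0)^T$, $U=[-\bar u,\bar u]$ and
$V(\theta)=V_0(1-\cos\theta)$, with $\bar u,V_0>0$.

First consider a crane with constraints $|x|\le X$ and
$|\theta|\le\theta_m$, where $X>0$ and $0<\theta_m<\pi$. On this rectangle,
\begin{equation}\label{eq:crane}
W(x,\theta)=\bigl(\min\{V(\theta_m),\ \bar u(X-|x|)\}-V(\theta)\bigr)^+ .
\end{equation}
The upper bound comes from two paths. One swings the pendulum just past its
nearer limit at fixed $x$. The other lowers it to $\theta=0$ and then moves the
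cart just past the nearer end of the track. For the lower bound, apply
Lemma~\ref{lem:W}(iii) to
\[
w=\min\{V(\theta_m),\ \bar u(X-|x|)\}-V(\min\{|\theta|,\theta_m\}).
\]
This function is nonpositive on $\Obs$. On $\{w>0\}$, the sum $V+w$ depends
only on $x$ and has slope at most $\bar u$ in absolute value. This proves
\eqref{eq:crane}. Thus one bounded input enforces both constraints, without any
Coriolis information, from every state with $\Kup<W$.

Now consider the upright constraint $|\theta-\pi|\le\pi/6$ studied in
\cite{ska}. Tilting the pole outward at fixed $x$ reaches the obstacle without
raising $V$. By Corollary~\ref{cor:under}, $W\equiv0$ and $\Viab$ contains no
moving state. The underactuated filter of \cite[Theorem~4]{ska} uses
derivatives of the inertia, whereas the fully actuated one does not. For this
task, under any finite force limit, some information beyond pointwise bounds
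$\Dlo\prec\Dup$ is necessary.
\end{example}

\end{document}
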